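# Geometry Matters: Sample Complexity of Max-Margin Neural Nets in the Norms of Adam and Muon

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work attaches a margin to each common optimizer: the Euclidean margin to gradient descent, the $\ell_\infty$ margin to Adam, and the spectral margin to Muon. It leaves open whether this choice changes the number of samples a neural net needs in order to learn features. We show that it does, by a factor of nearly the dimension. We consider two-layer ReLU nets on data with a fixed low-dimensional signal and $d$ Gaussian noise coordinates. The Euclidean max-margin net learns with $O(d)$ samples. In the spectral or $\ell_\infty$ norm, every net within 5% of the maximum margin still has constant test error at sample sizes as large as $o(d^2/\log d)$. This holds even for a linearly separable signal, and it is tight up to the logarithm. The proof has two parts: i) we construct nets in these norm balls that memorize the noise with margin at least $0.25\,d/\sqrt n$; ii) using the ground state energy of a spherical spin glass, we show that such a margin requires a large quadratic component, which corrupts the predictions on fresh data.

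## 1 Introduction

A wide neural net can separate its training set in many ways, and the optimizer decides which one is found. For homogeneous nets trained with the logistic loss, the standard account of this decision is margin maximization. Gradient descent approaches stationary points of the margin normalized by the Euclidean norm [18, 22]. Other optimizers use other norms. Adam uses the entrywise $\ell_\infty$ norm, and Muon uses the spectral norm of each layer [15, 16, 24, 31]. With decoupled weight decay, the same two norms appear as constraints on the weights [12, 30].

For the Euclidean norm, the statistical benefit of a maximum margin is well understood. The max-margin two-layer net ignores irrelevant coordinates [14]. It learns a noisy XOR problem in $d$ dimensions from $O(d)$ samples, whereas its neural tangent kernel needs $\Omega(d^2)$ [28]. The results on Adam and Muon identify a margin problem, but they do not say how well its solutions generalize. Do these solutions keep the sample efficiency of feature learning?

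We answer this question negatively, and determine the sample complexity up to a logarithmic factor.

**Theorem 1.1** (Informal version of Theorem 2.1). *Let the input consist of a fixed, separable signal and $d$ independent Gaussian coordinates. The Euclidean max-margin two-layer ReLU net learns from $O(d)$ samples. The spectral and $\ell_\infty$ max-margin nets learn from $O(d^2)$ samples, and have constant test error at sample sizes as large as $o(d^2/\log d)$.*

The lower bound makes no use of the form of the signal. It holds even if one input coordinate equals the label, a problem that a linear classifier solves with $O(d)$ samples. It covers all widths above a constant multiple of $d$, and the hybrid norm that arises when Muon trains the hidden layer and Adam trains the output layer.

In these norms, memorizing the noise gives a much larger margin than using the signal. That observation alone proves nothing about test error, because a net might memorize through a component that is nearly zero on fresh inputs. Our main technical result excludes this possibility near the maximum margin.

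**Theorem 1.2** (Informal, see Theorem 3.1 and Section 4). *In the spectral and $\ell_\infty$ balls, $n$ random labels can be memorized with margin $0.25\,d/\sqrt n$. Every net in these balls that memorizes them with margin $0.235\,d/\sqrt n$ has fluctuations of at least constant size on fresh noise.*

Our results concern the solutions of the margin problems. We do not prove that an optimizer reaches them. The implicit bias theorems above guarantee only stationarity for nonlinear nets.

### 1.1 Additional Related Work

Gunasekar et al. [17] relate steepest descent to margins in general norms for linear models. Zhang et al. [31] and Fan et al. [15] treat Adam and Muon in that setting. Tsilivis et al. [24] and Gronich and Vardi [16] extend the theory to homogeneous nets. The norms we study are those of [16].

The closest lower bounds are those of Wilson et al. [29], for linear models, and Zou et al. [32], for convolutional nets. They follow the trajectories of adaptive methods and show failures of generalization on sparse data with more dimensions than samples. We work with $n\gg d$, where memorization must be nonlinear. In the other direction, Vasudeva et al. [25, 26] give distributions on which Adam or spectral updates have an advantage. To our knowledge, no earlier work determines the sample complexity of spectral or $\ell_\infty$ max-margin ReLU nets.

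From Wei et al. [28] we use the Euclidean upper bound and the passage from weak regularization to margins, which goes back to Rosset et al. [21]. We also use their method of deriving a classification lower bound from anticoncentration over the noise coordinates. They apply it to kernel predictors, which have an explicit form. No such form is available here.

Bubeck et al. [7] determine the total weight needed for memorization up to logarithmic factors. We need explicit constants, and obtain them with tools from spin glasses: the ground state formula of Chen and Sen [13], Subag's Hessian ascent [23], and the sign rounding of Aizenman, Lebowitz and Ruelle [2]. Jekel, Sandhu and Shi [19] previously combined Hessian ascent with free probability. Our anticoncentration proof uses a coupling of nearby measures, as in Chatterjee's method for fluctuation lower bounds [11].

### 1.2 Notation

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$, $\|\cdot\|_F$, $\|\cdot\|_\infty$ for the spectral norm, Frobenius norm and largest absolute entry. For $d\times d$ matrices, $\tau(B)=\operatorname{tr}(B)/d$, $\|B\|_\tau=\|B\|_F/\sqrt d$ and $\langle A,B\rangle=\operatorname{tr}(A^\top B)$. Scalar functions act on symmetric matrices through their eigenvalues.

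Let $N$ be a standard Gaussian and $\mu=\mathbb E[N]_+=(2\pi)^{-1/2}$. Limits are taken as $d\to\infty$, and "w.h.p." means with probability tending to 1. The constants $c,C>0$, and those hidden by $\lesssim$, never depend on $d$, $n$ or the width.

## 2 Generalization of Spectral and $\ell_\infty$ vs. Euclidean Max-Margin Nets

Fix any distribution of a signal $s\in\mathbb R^k$ and a label $y\in\{\pm1\}$ such that $\mathbb Ey=0$ and $\|s\|_1\le R$, where $R>0$. The input is
$$x=(s,z),\qquad z\sim\mathcal N(0,I_d)\text{ independent of }(s,y).$$
We observe $n$ independent examples $(x_i,y_i)$, and write $\operatorname{err}(f)=\Pr[yf(x)\le0]$.

A net of width $m$ computes $f(x)=a^\top[Wx]_+$. A constant coordinate of $s$ can supply biases. We call the signal *separable* if some such net $g$ on $\mathbb R^k$ has $yg(s)\ge1$ almost surely. Examples include $s=y$, XOR and parities of fixed degree.

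We compare four classes of nets.

| Class | Hidden layer | Output layer | Associated optimizer |
|---|---|---|---|
| $\mathcal F_2$ | $\lVert W\rVert_F\le1$ | $\lvert a\rvert\le1$ | gradient descent |
| $\mathcal F_{\rm sp}$ | $\lVert W\rVert_{\rm op}\le1$ | $\lvert a\rvert\le1$ | Muon |
| $\mathcal F_{\rm hy}$ | $\lVert W\rVert_{\rm op}\le1$ | $\lVert a\rVert_\infty\le m^{-1/2}$ | Muon, with Adam on $a$ |
| $\mathcal F_\infty$ | $\lVert W\rVert_\infty\le1$ | $\lVert a\rVert_\infty\le m^{-1}$ | Adam |

The radii are only a normalization. Changing one multiplies the whole class by a constant and leaves its max-margin classifiers unchanged. Note that $\mathcal F_{\rm hy}\subseteq\mathcal F_{\rm sp}$.

Let $\gamma(f)=\min_iy_if(x_i)$ and $\gamma^\star(\mathcal F)=\max_{f\in\mathcal F}\gamma(f)$. We call $f\in\mathcal F$ *near-optimal* if $\gamma(f)\ge0.95\,\gamma^\star(\mathcal F)$. Except in part (c) below, we assume throughout that
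$$n/d\to\infty,\qquad n\log n/d^2\to0.\tag{2.1}$$

**Theorem 2.1.** *There are universal constants $C_0,C$ such that the following hold for all widths $m\ge C_0d$.*

*(a) W.h.p., every near-optimal net in $\mathcal F_{\rm sp}$ or $\mathcal F_{\rm hy}$ satisfies*
$$\operatorname{err}(f)\ge\max\Big\{e^{-C(1+R^2)},\ \tfrac12-CR-o(1)\Big\}.$$

*(b) If also $n/(d^{5/4}\log^2d)\to\infty$, then w.h.p. every near-optimal net in $\mathcal F_\infty$ satisfies $\operatorname{err}(f)\ge e^{-C(1+R^2)}$.*

*(c) Suppose that the signal is separable, $d$ is large and $n$ is arbitrary. For each class, with probability at least $1-e^{-d}$, every near-optimal net satisfies*
$$\operatorname{err}(f)\le C'\sqrt{d/n}\ \text{ in }\mathcal F_2,\qquad \operatorname{err}(f)\le C'\sqrt{d^2/n}\ \text{ in }\mathcal F_{\rm sp},\mathcal F_{\rm hy},\mathcal F_\infty,$$
*where $C'$ depends only on the law of $(s,y)$.*

For example, take $s=Ry$ with $R$ a small constant, and $n=d^{1.99}$. The Euclidean max-margin net has error $O(d^{-0.49})$, while the spectral one is close to random guessing.

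The lower bound carries over to the constrained problems associated with decoupled weight decay.

**Corollary 2.2.** *Parts (a) and (b) also hold for every minimizer of the empirical logistic loss over $\rho\mathcal F$, for any $\rho\ge80\sqrt n\log(2n)/d$.*

*Proof techniques for the upper bound:* Each class contains a net of constant margin that uses only the signal. The result then follows from Rademacher complexity.

*Proof techniques for the lower bound:* In the three non-Euclidean classes, the signal changes the output by at most $R$. The maximum margin is of order $d/\sqrt n\gg R$, so it must come from the noise. We expand the dependence on the noise in Hermite polynomials. Degrees above two can supply a margin of at most $0.232\,d/\sqrt n$, which is less than our constructions achieve. Degrees zero and one contribute very little. The remainder must therefore come from degree two, and we show that this makes the output exceed $R$ in magnitude on a constant fraction of fresh noise vectors.

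Sections 3 and 4 develop these steps, and Appendix B assembles them.

## 3 Memorizing the Noise Gives a Large Margin

**Theorem 3.1.** *For $m\ge C_0d$, w.h.p.*
$$\gamma^\star(\mathcal F_{\rm sp})\ge\gamma^\star(\mathcal F_{\rm hy})\ge0.30\,\frac d{\sqrt n},\qquad\gamma^\star(\mathcal F_\infty)\ge0.25\,\frac d{\sqrt n}.$$

Let $Z$ be the matrix with rows $z_i$, and put $\lambda_i=y_i/\sqrt n$. For $b\in\mathbb R^n$ and $w\in\mathbb R^d$, define
$$S(b)=\frac1{\sqrt d}\sum_ib_i(z_iz_i^\top-I),\qquad H(w)=\sum_i\lambda_i\Big(\tfrac12|w^\top z_i|-\mu|w|\Big).$$
W.h.p. $Z$ belongs to the set
$$\mathcal G=\Big\{\|Z\|_{\rm op}\le2\sqrt n,\ \ \max_i|z_i|\le2\sqrt d,\ \ \|S(b)\|_\tau\le2|b|\text{ for all }b\Big\}$$
(see Appendix A). In the rest of this section the labels are fixed and exactly balanced. We remove this restriction by padding the sample.

We build nets by drawing neurons at random. A *sampler* maps $Z\in\mathcal G$ and a random seed, which includes a uniform sign $\sigma$, to a vector $w\in\mathbb R^d$. Writing $\mathbf E$ for expectation over the seed, we require:

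- **(S1)** Given $\sigma$, the law of $w$ is symmetric, and $\sqrt d\,w$ is $C$-subgaussian.
- **(S2)** With a common seed, $\mathbf E|w(Z)-w(Z')|^2\le C\|Z-Z'\|_F^2/d^2$.
- **(S3)** The law of $w$ given $\sigma$ depends only on the multiset $\{(z_i,\sigma y_i)\}$.

A sampler defines the infinite-width net $F_Z(z)=\sqrt d\,\mathbf E\big[\sigma[w^\top z]_+\big]$. Its *value* is $\mathbf E[\sigma H(w)]/\sqrt d$. By (S1) and balance, the average margin of $F_Z$ equals the value times $d/\sqrt n$. The next lemma shows that every training point receives nearly this margin.

**Lemma 3.2.** *For every sampler, w.h.p.*
$$\min_iy_iF_Z(z_i)\ge\frac1n\sum_iy_iF_Z(z_i)-C\sqrt{\log n}.$$

It remains to find samplers of large value that respect each constraint.

**Lemma 3.3.** *There is a sampler with $\|\sqrt d\,w\|_\infty\le1$ whose value is at least $0.253$ w.h.p.*

**Lemma 3.4.** *There is a sampler with $d\,\mathbf Eww^\top\preceq I$ whose value is at least $0.302$ w.h.p.*

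The first sampler rounds a random vector from near the top of the spectrum of $\sigma S(\lambda)$. The spectral constraint forbids this, because it requires the neurons to use all directions evenly. The second sampler therefore grows each neuron in small steps. Each step follows the top eigenvectors of the part of the Hessian that is specific to the current neuron. These directions decorrelate across neurons, so the population remains isotropic. We also tilt positive and negative neurons in opposite ways along $S(\lambda)$, which adds value and preserves the total covariance. The proofs are in Appendix C.

## 4 A Large Margin Forces Noisy Predictions

For $f\in\mathcal F_{\rm sp}\cup\mathcal F_\infty$, write $f_0(z)=f(0,z)=\sum_ja_j[w_j^\top z]_+$, omitting units with $w_j=0$. The definitions of the classes give
$$|f(s,z)-f_0(z)|\le R,\qquad\sum_j|a_j||w_j|\le\sqrt d.\tag{4.1}$$
Let $u_j=w_j/|w_j|$, and define
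$$\ell=\tfrac12\sum_ja_jw_j,\qquad Q=\sum_ja_j|w_j|u_ju_j^\top,\qquad M=\sum_j|a_j||w_j|u_ju_j^\top.$$
Removing the Hermite components of degree at most two from the ReLU leaves
$$\psi(x)=[x]_+-\mu-\tfrac x2-\tfrac\mu2(x^2-1).$$
Hence
$$f_0(z)=\mu\operatorname{tr}Q+\ell^\top z+\frac\mu2\langle Q,zz^\top-I\rangle+\sum_ja_j|w_j|\psi(u_j^\top z).\tag{4.2}$$

We first bound the contribution of the last term to the margin.

**Lemma 4.1.** *W.h.p., $\sup_{|u|=1}\big|\sum_i\lambda_i\psi(u^\top z_i)\big|\le0.232\sqrt d$.*

This constant is smaller than those of Theorem 3.1, so a near-optimal net must use $Q$.

**Lemma 4.2.** *W.h.p., the following holds for all $f\in\mathcal F_{\rm sp}$ and, under the condition of Theorem 2.1(b), for all $f\in\mathcal F_\infty$. If $\min_iy_if_0(z_i)\ge0.235\,d/\sqrt n$, then there are an orthogonal projection $P$ and a symmetric matrix $A=PAP$ with*
$$\|A\|_{\rm op}\le1,\qquad\langle Q,A\rangle\ge c\sqrt d,\qquad\|PMP\|_F^2\le d^{3/4}.\tag{4.3}$$
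*Here $c$ is universal, and $P=I$ when $f\in\mathcal F_{\rm sp}$.*

A large $Q$ bounds the variance of $f_0$ from below. That variance could still come from rare inputs, which would not affect classification. The last lemma rules this out.

**Lemma 4.3.** *Suppose that $f_0$ satisfies (4.1) and (4.3). Then, for $d$ large in terms of $R$,*
$$\Pr[|f_0(z)|>R]\ge e^{-C(1+R^2)}.$$
*If $f\in\mathcal F_{\rm sp}$ and $P=I$, then also $\Pr[|f_0(z)|\le R]\le CR+o(1)$, uniformly in $f$.*

To prove it, we change the noise covariance to $I\pm tA/\sqrt d$. These measures have bounded $\chi^2$ divergence from the original one, but they move the mean of $f_0$ by a multiple of $t$. A four-point coupling shows that the shift occurs on an event of constant probability. The proofs are in Appendix D.

## 5 Conclusion

For two-layer ReLU nets, the norm that defines the margin decides whether a low-dimensional signal is learned from about $d$ or about $d^2$ samples. The spectral and $\ell_\infty$ balls contain nets with zero test error, but maximizing the margin selects nets that memorize the noise instead. It remains open how closely Adam and Muon approach the global maximum on these data. We also leave open whether the logarithmic gap and the additional condition in Theorem 2.1(b) can be removed.

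## A Standard Tools

We freely use Gaussian concentration and hypercontractivity, the Poincaré, Dudley and Sudakov–Fernique inequalities, and subgaussian covariance estimation [6, 27]. We also use $\|\phi(B)-\phi(B')\|_F\le\operatorname{Lip}(\phi)\|B-B'\|_F$ for symmetric matrices [5].

**The set $\mathcal G$.** The first two conditions hold w.h.p. by standard bounds. For the third, we use the following case of the restricted isometry theorem of [1]. Let $Y_1,\dots,Y_n\in\mathbb R^D$ be independent, with uniformly subexponential marginals in unit directions. Suppose that $\max_i\big||Y_i|^2/D-1\big|\to0$ in probability, $n\to\infty$ and $n/D\to0$. Then $|\sum_ib_iY_i|^2=(1+o_P(1))D|b|^2$ uniformly in $b$. We apply this with $Y_i=z_iz_i^\top-I$ and $D=d^2$. The marginals are subexponential by the Hanson–Wright inequality.

Covariance estimation within each label class also gives $\|S(\lambda)\|_{\rm op}\le C$ w.h.p.

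For symmetric $B$, put $q_i=z_i^\top Bz_i/d$. On $\mathcal G$,
$$\sum_ib_i(q_i-\tau(B))=\sqrt d\,\tau(BS(b)),\qquad\text{and hence}\qquad\sum_i(q_i-\tau(B))^2\le4d\|B\|_\tau^2.\tag{A.1}$$
If $\|b\|_\infty\le L/\sqrt n$ and $\|Z\|_{\rm op},\|Z'\|_{\rm op}\le2\sqrt n$, then expanding the difference of the matrices $Z^\top\operatorname{diag}(b)Z$ gives
$$\|S_Z(b)-S_{Z'}(b)\|_\tau\le4L\|Z-Z'\|_F/d.\tag{A.2}$$

**Continuity of $H$.** The increment $H(w)-H(w')$ is centered and $C|w-w'|$-subgaussian. Dudley's inequality gives, for $\epsilon\le4$,
$$\mathbb E\sup\big\{|H(w)-H(w')|:\ |w|,|w'|\le2,\ |w-w'|\le\epsilon\big\}\lesssim\sqrt{\epsilon d}.\tag{A.3}$$

**Rademacher complexity.** By contraction, the nets whose total weight $\sum_j|a_j||w_j|$ is at most $B$ have Rademacher complexity at most $2B\sqrt{\mathbb E|x|^2/n}$ [4].

**Ground state formula** ([13, Theorem 1], with no external field). Let $\xi(q)=\sum_{p\ge2}c_pq^p$ be a polynomial with $c_p\ge0$. Let $G$ be the centered Gaussian process on the unit sphere with covariance $\xi(u^\top u')$. For every continuous, positive, concave, nonincreasing function $\varphi$ on $[0,1]$,
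$$\lim_{d\to\infty}\frac{\mathbb E\max_uG(u)}{\sqrt d}\le\frac12\int_0^1\Big(\xi''(q)\varphi(q)+\frac1{\varphi(q)}\Big)dq.\tag{A.4}$$

**Second-order Poincaré inequality** ([20], following [10]). Let $g$ be a standard Gaussian vector, and let $\Phi$ be smooth, with $\Phi(g)$ of mean 0 and variance 1. The Wasserstein-1 distance from $\Phi(g)$ to $N$ is at most $C\sup|\nabla\Phi|\cdot\sup\|\nabla^2\Phi\|_{\rm op}$.

**Asymptotic freeness** (Voiculescu; see [3, Section 5.4]). Take independent GOE matrices with off-diagonal variance $1/d$. The normalized trace of any polynomial in them converges in probability to its value for free semicircular variables. Their norms are at most 3 w.h.p., so the same holds for products of continuous functions of them. Below, $\int\phi$ without limits denotes integration against the semicircle law on $[-2,2]$.

## B Missing Proofs for Section 2

*Proof of Theorem 2.1.* For (a) and (b), let $f$ be near-optimal. By Theorem 3.1 and (4.1), w.h.p.
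$$y_if_0(z_i)\ge0.2375\,d/\sqrt n-R\ge0.235\,d/\sqrt n\quad\text{for all }i.$$
Thus Lemmas 4.2 and 4.3 apply. When $|f_0(z)|>R$, the prediction is the sign of $f_0(z)$. The label is a uniform sign independent of $z$, so $\operatorname{err}(f)\ge\frac12\Pr[|f_0(z)|>R]$. This proves both parts.

For (c), write the separating net as $g(s)=\sum_{j\le m_0}\pm[v_j^\top s]_+$, and let $L=\max_j|v_j|$. Repeat each unit $\lfloor m/m_0\rfloor$ times. Output weights $\pm m^{-1/2}$ and rows $v_j/(L\sqrt m)$ give a net in $\mathcal F_2\cap\mathcal F_{\rm hy}$. Output weights $\pm1/m$ and rows $v_j/L$ give the same function in $\mathcal F_\infty$. Every near-optimal net therefore has margin at least $\gamma_0=0.95/(2Lm_0)$.

By the standard margin bound [4], with probability $1-e^{-d}$ all such nets have error $O(\mathfrak R/\gamma_0+\sqrt{d/n})$, where $\mathfrak R$ is the Rademacher complexity of the class. The total weight is at most 1 in $\mathcal F_2$, and at most $\sqrt{d+k}$ in the other classes. ∎

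*Proof of Corollary 2.2.* We compare losses as in [21, 28]. If $\rho f$ is a minimizer, then
$$\log(1+e^{-\rho\gamma(f)})\le ne^{-\rho\gamma^\star}\le1,$$
where the last step uses Theorem 3.1. Since $e^u-1\le2u$ on $[0,1]$, we get $\gamma(f)\ge\gamma^\star-\log(2n)/\rho\ge0.95\gamma^\star$. ∎

## C Missing Proofs for Section 3

### C.1 From Samplers to Finite Nets

*Proof of Theorem 3.1.* Let $n'=2\lceil n/2+n^{2/3}\rceil$. W.h.p. each label occurs at most $n'/2$ times. Add independent Gaussian points until each occurs exactly $n'/2$ times. This can only decrease the maximum margin, and $n'/n\to1$. So we may assume balanced labels.

By Lemmas 3.2–3.4 and (2.1), the two infinite-width nets have margins at least $(0.253-o(1))d/\sqrt n$ and $(0.302-o(1))d/\sqrt n$. Draw $m$ independent neurons and set
$$f(s,z)=\frac{\sqrt d}m\sum_j\sigma_j[w_j^\top z]_+.$$
By (S1), with probability at least $1/2$ over the seeds,
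$$\max_i|f(x_i)-F_Z(z_i)|\lesssim\sqrt{\frac{d\log n}m}=o\Big(\frac d{\sqrt n}\Big),\qquad\Big\|\frac dm\sum_jw_jw_j^\top-d\,\mathbf Eww^\top\Big\|_{\rm op}\lesssim\sqrt{\frac dm}.$$

For Lemma 3.3, output weights $\sigma_j/m$ and rows $\sqrt d\,w_j$ place $f$ in $\mathcal F_\infty$. For Lemma 3.4, use output weights $\sigma_j/\sqrt m$ and rows $\sqrt{d/m}\,w_j$. Dividing the rows by $1+C\sqrt{d/m}$ gives a net in $\mathcal F_{\rm hy}$, which has the stated margin when $C_0$ is large. ∎

*Proof of Lemma 3.2.* Let $\phi_i(Z)=y_iF_Z(z_i)$. For $Z,Z'\in\mathcal G$, (S1) and (S2) give
$$|\phi_i(Z)-\phi_i(Z')|\le\sqrt d\,\Big(|z_i|\,\mathbf E|w-w'|+\mathbf E|w'^\top(z_i-z_i')|\Big)\le C\|Z-Z'\|_F.$$
Extend $\phi_i$ to all matrices by $\inf_{Z'\in\mathcal G}\{\phi_i(Z')+C\|Z-Z'\|_F\}$, which is again $C$-Lipschitz.

By (S3), permuting the rows within the label classes leaves $F_Z$ unchanged, and exchanging the two classes negates it. These permutations preserve $\mathcal G$ and the law of $Z$, and they act transitively on the indices. Hence the extended functions $\phi_i$ have a common mean. By Gaussian concentration and a union bound, w.h.p. all of them lie within $C\sqrt{\log n}$ of it. ∎

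### C.2 Freeness for Data-Dependent Weights

Both samplers use spectral functions of matrices $S(b)$. The following lemma allows $b$ to depend on the data in any way.

**Lemma C.1.** *Consider at most three random vectors $b_j$, depending arbitrarily on $Z$, with $\|b_j\|_\infty\le L/\sqrt n$ for a fixed $L$. Suppose that their Gram matrix tends to the identity in probability. Fix indices $j_1,\dots,j_p$ and bounded Lipschitz functions $\phi_1,\dots,\phi_p$. Then*
$$\tau\big(\phi_1(S(b_{j_1}))\cdots\phi_p(S(b_{j_p}))\big)$$
*converges in probability to its value for free semicircular variables. One of the functions may instead be the identity.*

*Proof.* With bounded functions, the trace is a Lipschitz function $\Phi$ of the matrices in $\|\cdot\|_\tau$. Let $\Phi_*$ be its free value. Let $\mathcal T_\epsilon$ be the set of tuples that obey the entrywise bound and whose Gram matrix is within $\epsilon$ of $I$ in Frobenius norm.

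First fix a deterministic tuple in $\mathcal T_\epsilon$. Let $\zeta_1,\dots,\zeta_d$ be the columns of $Z$, and $D_j=\operatorname{diag}(b_j)$. For $k<l$, the $(k,l)$ entry of $\sqrt d\,S(b_j)$ is $\zeta_k^\top D_j\zeta_l$. Given $\zeta_1,\dots,\zeta_{l-1}$, these entries, indexed by $(j,k)$, form a centered Gaussian vector with covariance
$$\Gamma_l[(j,k),(j',k')]=\zeta_k^\top D_jD_{j'}\zeta_{k'}.$$
This entry has mean $b_j^\top b_{j'}\mathbf 1_{k=k'}$ and variance at most $2L^4/n$. Therefore $\mathbb E\|\Gamma_l-I\|_F^2\le d\epsilon^2+Cd^2/n$.

Write the Gaussian vector as $\Gamma_l^{1/2}g_l$, with $g_l$ standard and independent of the past, using extra randomness if $\Gamma_l$ is singular. The vectors $g_l/\sqrt d$, together with independent diagonals, form independent GOE matrices $G_j$. Since $|\sqrt x-1|\le|x-1|$,
$$\sum_j\mathbb E\|S(b_j)-G_j\|_\tau^2\le2\epsilon^2+O(d/n+1/d).$$
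By Markov's inequality and asymptotic freeness, $|\Phi-\Phi_*|\le C\epsilon$ with probability at least $3/4$ for large $d$, uniformly over the tuple.

Next, compose $\Phi$ with the Euclidean projection of $Z$ onto the convex set $\{\|Z\|_{\rm op}\le2\sqrt n\}$. By (A.2), the result is $C/d$-Lipschitz in $Z$. Its median is within $C\epsilon$ of $\Phi_*$. Gaussian concentration gives
$$\Pr\big[Z\in\mathcal G,\ |\Phi-\Phi_*|>(C+1)\epsilon\big]\le2e^{-c\epsilon^2d^2}.$$
The set $\mathcal T_\epsilon$ contains an $\epsilon$-net of size $(C/\epsilon)^{3n}=e^{o(d^2)}$. We take a union bound over the net and use $\|S(b)-S(b')\|_\tau\le2|b-b'|$. This shows that w.h.p. $\sup_{\mathcal T_\epsilon}|\Phi-\Phi_*|\lesssim\epsilon$, which proves the bounded case.

The same argument applies to the Lipschitz functional $\|B-\operatorname{clip}_{[-3,3]}(B)\|_\tau$, whose GOE limit is zero. An identity factor can therefore be replaced by its clipped version. ∎

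From now on, $h$ is a Lipschitz function, bounded above and below by positive constants, with $\int h^2=1$. By concentrating $h^2$ near 2, we can make $\int xh^2$ arbitrarily close to 2. Constants may depend on $h$ and on the other fixed parameters of the samplers.

### C.3 Proof of Lemma 3.3

Let $\theta(x)=\tanh(Lx)$ and $\beta=\mathbb E\theta'(N)=\mathbb E[N\theta(N)]$. Then $\beta^2\to2/\pi$ as $L\to\infty$. With $g\sim\mathcal N(0,I)$, define
$$B=h(\sigma S(\lambda))^2,\qquad w=\theta(B^{1/2}g)/\sqrt d,$$
where $\theta$ acts on each coordinate. The vector $\sqrt d\,w$ is an odd Lipschitz function of $g$, which gives (S1). Property (S2) follows from (A.2), and (S3) is immediate.

Fix $\sigma$, and let $K=d\,\mathbf E[ww^\top\mid\sigma]$. Then $\tau(K)\le1$ and $K\preceq CI$. The projection of $\sqrt d\,w$ onto linear functions of $g$ is $DB^{1/2}g$, where $D$ is diagonal with entries $\mathbb E\theta'(\sqrt{B_{kk}}N)\ge c$. Hence $K\succeq DBD\succeq cI$.

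The law of $B$ is orthogonally invariant, its norm is bounded, and $\tau(B)\to1$ by Lemma C.1. Concentration on the sphere therefore gives $\|B-I\|_\infty\to0$ in probability. It follows that $K_{kk}=\mathbb E\theta(N)^2+o(1)$ uniformly in $k$.

For a Gaussian pair $(X,X')$, the derivative of $\mathbb E\theta(X)\theta(X')$ with respect to the covariance is $\mathbb E\theta'(X)\theta'(X')$. So $K_{kl}=(\beta^2+o(1))B_{kl}$ uniformly over $k\ne l$. Thus $K$ differs from $\beta^2B+(\mathbb E\theta(N)^2-\beta^2)I$ by $o(1)$ in $\|\cdot\|_\tau$, and Lemma C.1 gives
$$\tau(K\,\sigma S(\lambda))\to\beta^2\int xh^2.$$

Let $q_i=z_i^\top Kz_i/d$. W.h.p., all the $q_i$ lie in $[c,C]$, and $\|Z\|_\infty\lesssim\sqrt{\log n}$. As a function of $g$, the variable $w^\top z_i$ has bounded gradient, and its Hessian has norm $O(\|z_i\|_\infty/\sqrt d)$. By the second-order Poincaré inequality,
$$\tfrac12\mathbf E\big[|w^\top z_i|\mid\sigma\big]=\mu\sqrt{q_i}+O\big(\sqrt{\log n/d}\big).$$
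Expand $\sqrt{q_i}$ around $\tau(K)$. Using $\sum_i\lambda_i=0$ and (A.1),
$$\frac{\mathbf E[\sigma H(w)\mid\sigma]}{\sqrt d}=\frac{\mu\,\tau(K\,\sigma S(\lambda))}{2\sqrt{\tau(K)}}+O\Big(\sqrt{\frac dn}+\frac{\sqrt{n\log n}}d\Big).$$
The value is therefore at least $\frac\mu2\beta^2\int xh^2-o_P(1)$. Suitable $L$ and $h$ bring this arbitrarily close to $2\mu/\pi>0.2539$. ∎

### C.4 Proof of Lemma 3.4

**The sampler.** Let $r(x)=\cos(x/3)+\sin(x/3)$ on $[-2,2]$, extended continuously by constants. This function is Lipschitz and bounded away from zero, and $r(x)^2+r(-x)^2=2$. Put $\Lambda=r(\sigma S(\lambda))$.

Let $p_v$ be the density of $\mathcal N(0,v)$. For $0\le t<1$, Gaussian integration shows that $p_{1-t}(\sqrt tN)$ has mean $\mu$ and standard deviation
$$\alpha_t=\mu\sqrt{(1-t^2)^{-1/2}-1}.$$
For $t>0$, let $\pi_t=(p_{1-t}-\mu)/\alpha_t$. This function is even, bounded and Lipschitz.

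Fix an integer $T$, and let $t_k=k/T$. Start from $w_0=0$ and $\widetilde B_0=\Lambda^2$. For $1\le k<T$, define
$$(b_k)_i=\sigma\lambda_i\pi_{t_k}(w_k^\top z_i),\qquad\widetilde B_k=\Lambda\,h(S(b_k))^2\Lambda.$$
With independent $g_k\sim\mathcal N(0,I/d)$, the update is
$$B_k=\widetilde B_k/\tau(\widetilde B_k),\qquad w_{k+1}=w_k+T^{-1/2}B_k^{1/2}g_k.$$
Note that $cI\preceq B_k\preceq CI$ and $\tau(B_k)=1$. Finally, let
$$\Sigma=d\,\mathbf Ew_Tw_T^\top=\frac1T\sum_k\mathbf EB_k,\qquad\omega(x)=\max(x,1)^{-1/2},$$
and output $w=\omega(\Sigma)w_T$. By construction, $d\,\mathbf Eww^\top\preceq I$.

**Verifying (S1)–(S3).** The increments are conditionally centered Gaussians with covariance at most $CI/(Td)$, and $B_k$ is even in $w_k$. This gives (S1). Property (S3) is immediate.

For (S2), let $\delta=\|Z-Z'\|_F/d$, and use primes for the run on $Z'$. By (A.2) and the definition of $\mathcal G$,
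$$\|B_k^{1/2}-B_k'^{1/2}\|_\tau\lesssim\delta+|b_k-b_k'|,\qquad|b_k-b_k'|\lesssim|w_k-w_k'|+\frac{|(Z-Z')w_k|}{\sqrt n},$$
where the $b_k$ term is absent for $k=0$. The last fraction has second moment $O(\|Z-Z'\|_F^2/(nd))=O(\delta^2)$. Since $\mathbb E|Xg_k|^2=\|X\|_\tau^2$ for fixed $X$, induction gives $\mathbf E|w_k-w_k'|^2\lesssim\delta^2$ for all $k\le T$.

By Cauchy–Schwarz, $\|\mathbf E(w_T-w_T')w_T^\top\|_F\lesssim\delta/\sqrt d$, and the same holds with $w_T'$ as the second factor. Hence $\|\Sigma-\Sigma'\|_\tau\lesssim\delta$, and (S2) follows.

**Limits of the traces.** In this step, convergence is in probability over both $Z$ and the seeds. Fix $\sigma$ and $1\le k<T$. Let $\hat w_k,\hat b_k$ come from an independent run with the same $Z$ and $\sigma$.

The process $|w_k|^2-t_k$ is a martingale with variance $O(1/d)$, and $\mathbf E(w_k^\top\hat w_k)^2=O(1/d)$. Moreover, the empirical means of $\pi_{t_k}(u^\top z)$ and $\pi_{t_k}(u^\top z)\pi_{t_k}(u'^\top z)$ converge to their expectations uniformly over $|u|,|u'|\le2$. This follows from Hoeffding's inequality on a net, since these means are $O(1)$-Lipschitz in $(u,u')$ on $\mathcal G$ and $n/d\to\infty$. The Gram matrix of $(\sigma\lambda,b_k,\hat b_k)$ therefore tends to the identity, and Lemma C.1 applies.

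If $a$ is free from $b,b'$, then $\tau(ab)=\tau(a)\tau(b)$ and
$$\tau(abab')=\tau(a^2)\tau(b)\tau(b')+\tau(a)^2\big(\tau(bb')-\tau(b)\tau(b')\big).$$
Since $\int r^2=\int h^2=1$ and $\int x=0$, we obtain
$$\tau(\widetilde B_k)\to1,\qquad\tau(B_k\,\sigma S(\lambda))\to\int xr^2,\qquad\tau(B_kS(b_k))\to\Big(\int r\Big)^2\int xh^2,\tag{C.1}$$
$$\tau\Big(\big(h(S(b_k))^2-I\big)\big(h(S(\hat b_k))^2-I\big)\Big)\to0.\tag{C.2}$$
The first two limits also hold for $k=0$. All these traces are bounded on $\mathcal G$, so their expectations over the seeds converge too.

**The final correction is negligible.** Given $\sigma$, the expectation of (C.2) over the seeds is $\|\mathbf E[h(S(b_k))^2\mid\sigma]-I\|_\tau^2$. Hence $\|\mathbf E[B_k\mid\sigma]-\Lambda^2\|_\tau\to0$. The average of $\Lambda^2$ over $\sigma$ is exactly $I$. Thus $\|\Sigma-I\|_\tau\to0$, and $\mathbf E|w-w_T|^2\to0$.

For fixed $\epsilon$, apply (A.3) on the event that $|w_T|\le2$ and $|w-w_T|\le\epsilon$. Its complement has vanishing probability. There we use $|H(u)|\le O_P(\sqrt d)|u|$, which follows from (A.3) and homogeneity, together with Cauchy–Schwarz. Letting $\epsilon\to0$ gives
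$$\mathbf E|H(w)-H(w_T)|=o_P(\sqrt d).$$

**The value.** Let $U(v,x)=\frac12\mathbb E|x+\sqrt vN|$, so that $\partial_vU=p_v/2$. For fixed $v_0>0$, all $v\ge0$ and all $x$,
$$\big|U(v,x)-U(v_0,x)-\tfrac12p_{v_0}(x)(v-v_0)\big|\le C(v_0)(v-v_0)^2.$$
Indeed, $\partial_v^2U$ is bounded for $v\ge v_0/2$, and the left side is bounded for smaller $v$.

Define $V_k=\sigma\sum_i\lambda_iU(1-t_k,w_k^\top z_i)$. Then $V_0=0$ and $V_T=\sigma H(w_T)$. With $q_i=z_i^\top B_kz_i/d$,
$$\mathbf E[V_{k+1}\mid\sigma,w_k]=\sigma\sum_i\lambda_iU\Big(1-t_k+\frac{q_i-1}T,\ w_k^\top z_i\Big).$$
The Taylor bound and (A.1) give
$$\mathbf E[V_{k+1}\mid\sigma,w_k]-V_k=\frac{\sqrt d}{2T}\Big(\mu\,\tau(B_k\,\sigma S(\lambda))+\alpha_{t_k}\tau(B_kS(b_k))\Big)+O\Big(\frac d{\sqrt n}\Big),$$
where the second trace is absent for $k=0$. Summing over $k$ and using (C.1), the value converges to
$$\frac\mu2\int xr^2+\Big(\int r\Big)^2\cdot\frac{\int xh^2}2\cdot\frac1T\sum_{k<T}\alpha_{t_k}.$$

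The semicircle law has second moment 1 and fourth moment 2. Therefore
$$\int xr^2=\int x\sin\frac{2x}3\ge\frac23-\frac8{81}=\frac{46}{81},\qquad\int r=\int\cos\frac x3\ge\frac{17}{18}.$$
The substitution $u=\sqrt{1-t^2}$ gives
$$\int_0^1\alpha_t\,dt=\mu\int_0^1\sqrt{\frac u{1+u}}\,du=\mu\big(\sqrt2-\log(1+\sqrt2)\big)>0.5328\,\mu.$$
Finally, $\mu\big(\frac{23}{81}+(\frac{17}{18})^2\cdot0.5328\big)>0.3028$. Taking $T$ large and $\int xh^2$ close to 2 completes the proof. ∎

## D Missing Proofs for Section 4

### D.1 Proof of Lemma 4.1

**The Gaussian process.** Define $\xi$ by $\xi(u^\top u')=\mathbb E\psi(u^\top z)\psi(u'^\top z)$. Its power series has nonnegative coefficients and starts at degree four. For standard Gaussians with correlation $q$, we have $\mathbb E\operatorname{sign}(X)\operatorname{sign}(X')=\frac2\pi\arcsin q$. This gives
$$\xi'(q)=\frac{\arcsin q-q}{2\pi},\qquad\xi''(q)=\frac{(1-q^2)^{-1/2}-1}{2\pi}.$$

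Let $G$ be the centered Gaussian process with this covariance. Split $\xi$ into a polynomial and a tail $\xi_{\rm tail}$. Since $1-q^p\le p(1-q)$ on $[-1,1]$, Sudakov–Fernique comparison with a linear process bounds the expected maximum of the tail process by $\sqrt{d\,\xi'_{\rm tail}(1)}$. This is an arbitrarily small multiple of $\sqrt d$, because $\xi'(1)<\infty$. So (A.4) holds for $\xi$ itself, with a limit superior.

Take $\varphi(q)=L(\sqrt{1-q^2}+\epsilon)$, let $\epsilon\to0$, and optimize over $L$:
$$\limsup\frac{\mathbb E\max G}{\sqrt d}\le\min_{L>0}\frac12\Big(\frac{L(1-\pi/4)}{2\pi}+\frac\pi{2L}\Big)=\frac12\sqrt{1-\frac\pi4}<0.2317.$$

**Comparison with the data.** Condition on the labels, and let $X(u)=\sum_i\lambda_i\psi(u^\top z_i)$. On the unit sphere,
$$X(u)=H(u)-\frac\mu2\sqrt d\,u^\top S(\lambda)u.$$
By (A.3) and $\mathbb E\|S(\lambda)\|_{\rm op}\lesssim1$, restricting to an $\epsilon$-net of size at most $(3/\epsilon)^d$ changes $\mathbb E\max X$ by $O(\sqrt{\epsilon d})$.

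We now apply Lindeberg's argument to the soft maximum, as in [8, 9]. Replace the maximum over the net by $\beta^{-1}\log\sum_ue^{\beta X(u)}$, with $\beta=K\sqrt d$ for a fixed $K$. This costs at most $\sqrt d\log(3/\epsilon)/K$. Then replace the fields $\psi(u^\top z_i)$, one at a time, by independent copies of $G$. The first two moments agree, so only the third-order remainder matters.

Let $Y$ be either version of the $i$-th field. Let $\langle\cdot\rangle$ be the Gibbs average with that field removed, which is independent of $Y$. By Jensen's inequality, the third derivative in direction $Y$, at any coefficient between 0 and $\lambda_i$, is at most
$$8\beta^2\big\langle|Y|^3e^{\beta|Y|/\sqrt n}\big\rangle\big\langle e^{\beta|Y|/\sqrt n}\big\rangle$$
in absolute value. The variables $Y(u)$ are uniformly subexponential, and $\beta/\sqrt n\to0$. By Cauchy–Schwarz and Jensen, this expression has expectation $O(\beta^2)$. The total replacement error is $O(\beta^2/\sqrt n)=o(\sqrt d)$.

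Letting $d\to\infty$, then $K\to\infty$, and then $\epsilon\to0$ gives $\limsup\mathbb E\max X/\sqrt d<0.2317$. The Poincaré inequality gives
$$\operatorname{Var}(\max X)\lesssim1+\mathbb E\|Z\|_{\rm op}^2/n\lesssim1.$$
Chebyshev's inequality, applied to both $X$ and $-X$, finishes the proof. ∎

### D.2 Proof of Lemma 4.2

**Bounds on the low-degree parts.** If $f\in\mathcal F_{\rm sp}$, then $|\ell|\le1/2$. For symmetric $B$, we also have
$$\langle M,B\rangle\le\sum_j|a_j||Bw_j|\le\|B\|_F,$$
so $\|M\|_F\le1$.

Now let $f\in\mathcal F_\infty$. The labels are uniform signs independent of $Z$. By (4.1), the Rademacher bound, symmetrization and contraction, both
$$\sup_f\frac1n\sum_iy_if_0(z_i)\qquad\text{and}\qquad\sup_f\Big(\mathbb E|f_0(z)|-\frac1n\sum_i|f_0(z_i)|\Big)$$
are $O_P(d/\sqrt n)$. Under the margin assumption, $|f_0(z_i)|=y_if_0(z_i)$. Hence $\|f_0\|_{L^1}=O_P(d/\sqrt n)$, uniformly over the nets in question. Also $\|f_0\|_{L^2}\le\sqrt d$.

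Let $\chi$ be a polynomial of degree at most two with $\|\chi\|_{L^2}=1$. Hölder's inequality and hypercontractivity give
$$\mathbb E[f_0\chi]\le p\,\|f_0\|_{L^1}^{1-2/p}\|f_0\|_{L^2}^{2/p}\qquad(p\ge2).$$
Taking $p=\log d$ and using the orthogonality of the terms in (4.2),
$$|\ell|+\|Q\|_F=O_P\big(d\log d/\sqrt n\big)=o_P(d^{3/8}).\tag{D.1}$$

**The quadratic part is large.** Evaluate (4.2) at $z_i$, multiply by $\lambda_i$, and sum. The left side is at least $0.235\,d$. On the right side:

- The last term is at most $0.232\,d$, by Lemma 4.1 and (4.1).
- The constant term is at most $\sqrt d\,|\sum_i\lambda_i|=O_P(\sqrt d)$.
- The linear term is at most $|\ell|\,|Z^\top\lambda|=o_P(d)$.

Therefore $\frac\mu2\langle Q,S(\lambda)\rangle\ge0.002\sqrt d$ w.h.p. Since $\|S(\lambda)\|_{\rm op}\le C$, the matrix $A_0=S(\lambda)/C$ satisfies the first two conditions of (4.3). For $\mathcal F_{\rm sp}$, we take $P=I$ and $A=A_0$.

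For $\mathcal F_\infty$, let $P$ project away from the top $\lceil d^{1/4}\rceil$ eigenvectors of $M$, and let $A=PA_0P$. Since $M\succeq0$ and $\operatorname{tr}M\le\sqrt d$,
$$\|PMP\|_F^2\le\|PMP\|_{\rm op}\operatorname{tr}M\le d^{3/4}.$$
Moreover, $\|A-A_0\|_F\lesssim d^{1/8}$. By (D.1), $\langle Q,A-A_0\rangle=o_P(\sqrt d)$, so (4.3) holds. ∎

### D.3 Proof of Lemma 4.3

Fix $t>0$, and put $\eta^2=t/\sqrt d$. Let $\nu=\mathcal N(0,I)$ and $\nu_\pm=\mathcal N(0,I\pm\eta^2A)$. For large $d$,
$$\int\Big(\frac{d\nu_\pm}{d\nu}\Big)^2d\nu=\det(I-\eta^4A^2)^{-1/2}\le e^{t^2}.\tag{D.2}$$
By (4.1), the means under these measures are
$$\mathbb E_{\nu_\pm}f_0=\mu\sum_ja_j|w_j|\sqrt{1\pm\eta^2u_j^\top Au_j}=\mathbb E_\nu f_0\pm\frac{\mu t}{2\sqrt d}\langle Q,A\rangle+O\Big(\frac{t^2}{\sqrt d}\Big).\tag{D.3}$$

**The first bound.** Let $t\ge1$. Take independent $z^\circ\sim\mathcal N(0,I-\eta^2P)$ and $\zeta_\pm\sim\mathcal N(0,P\pm A)$. Define
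$$D=f_0(z^\circ+\eta\zeta_+)+f_0(z^\circ-\eta\zeta_+)-f_0(z^\circ+\eta\zeta_-)-f_0(z^\circ-\eta\zeta_-).$$
The first two arguments have law $\nu_+$, and the last two have law $\nu_-$. By (D.3) and (4.3), $\mathbb ED\ge c_1t$ for a universal $c_1>0$.

The identity $[x+e]_++[x-e]_+-2[x]_+=[|e|-|x|]_+$ gives
$$|D|\le\sum_\pm\sum_j|a_j|X_j^\pm,\qquad X_j^\pm=\big[\eta|w_j^\top\zeta_\pm|-|w_j^\top z^\circ|\big]_+.$$
Let $v_j=Pw_j$. Units with $v_j=0$ contribute nothing. For the others, let $\rho_{jk}$ be the cosine of the angle between $v_j$ and $v_k$.

Condition on $\zeta_\pm$ and $(I-P)z^\circ$. Then $w_j^\top z^\circ$ has density $O(1/|v_j|)$. If $|\rho_{jk}|\le1/2$, the pair $(w_j^\top z^\circ,w_k^\top z^\circ)$ has density $O(1/(|v_j||v_k|))$. The function $x\mapsto[|e|-|x|]_+$ has integral $e^2$, and its square has integral $2|e|^3/3$. Since $w_j^\top\zeta_\pm$ is Gaussian with variance at most $2|v_j|^2$, for either sign we obtain
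$$\mathbb EX_j\lesssim\eta^2|v_j|,\qquad\mathbb EX_j^2\lesssim\eta^3|v_j|^2,\qquad\mathbb EX_jX_k\lesssim(\eta^4+\eta^3\rho_{jk}^2)|v_j||v_k|.$$
For $|\rho_{jk}|>1/2$, the last bound follows from the second by Cauchy–Schwarz.

Split the upper bound on $|D|$ as $Y+Y'$, where $Y$ contains the units with $|v_j|\ge\delta|w_j|$. By (4.1), $\mathbb EY'\lesssim\delta t$. Fix a universal $\delta$ such that $\mathbb EY'\le c_1t/4$. For the remaining units, we use
$$\|PMP\|_F^2=\sum_{j,k}|a_ja_k|\frac{|v_j|^2|v_k|^2}{|w_j||w_k|}\rho_{jk}^2.$$
Together with (4.1) and (4.3), this gives
$$\mathbb EY^2\lesssim\eta^4d+\eta^3\delta^{-2}\|PMP\|_F^2\lesssim t^2+t^{3/2}\lesssim t^2.$$
Consequently,
$$c_1t\le\mathbb ED\le\frac{c_1t}4+\mathbb EY'+\sqrt{\mathbb EY^2\cdot\Pr[D>c_1t/4]},$$
and so $\Pr[D>c_1t/4]\ge c$.

Choose $t=\max(1,16R/c_1)$. On this event, one of the four values in $D$ exceeds $R$ in magnitude. Thus $\nu_+$ or $\nu_-$ gives mass at least $c/4$ to $\{|f_0|>R\}$. By Cauchy–Schwarz and (D.2),
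$$\nu(|f_0|>R)\ge(c/4)^2e^{-t^2}\ge e^{-C(1+R^2)}.$$

**The second bound.** Now $P=I$ and $f\in\mathcal F_{\rm sp}$. Let $t=C_1R$ for a large universal $C_1$. We may assume $t\le1$, since otherwise the claim is trivial.

With an independent $\zeta_0\sim\mathcal N(0,I)$, put $z=z^\circ+\eta\zeta_0\sim\nu$ and $z'=z^\circ+\eta\zeta_+\sim\nu_+$. By (D.3), $\mathbb E[f_0(z')-f_0(z)]\ge3R$ for large $d$.

Each unit has different activation states at $z$ and $z'$ with probability $O(\eta)$. The spectral constraint gives $|\nabla f_0|\le1$ and
$$\mathbb E|\nabla f_0(z')-\nabla f_0(z)|^2\le\sum_ja_j^2\Pr[\text{unit }j\text{ changes state}]\lesssim\eta.$$
The Poincaré inequality in $(z^\circ,\zeta_0,\zeta_+)$ now yields $\operatorname{Var}(f_0(z')-f_0(z))\lesssim\eta\to0$. Hence $f_0(z')-f_0(z)>2R$ with probability $1-o(1)$.

By (D.2), the total variation distance between $\nu$ and $\nu_+$ is at most $t$. Therefore
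$$\Pr[f_0(z)\ge-R]\le\Pr[f_0(z')>R]+o(1)\le\Pr[f_0(z)>R]+t+o(1).$$
Subtracting $\Pr[f_0(z)>R]$ gives $\Pr[|f_0(z)|\le R]\le C_1R+o(1)$. ∎
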